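# A Short Convergence Proof for a Spectral Conjugate Gradient Projection Method for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Aji, Abubakar, Kiri and Ishaku introduced a spectral conjugate gradient projection method for convex constrained equations. Their main theorem says that the residual norms have limit inferior zero when the mapping is monotone and Lipschitz continuous and a feasible solution exists. We give a shorter, self-contained proof for the same algorithm and the full range of its parameters. One inequality relating two consecutive iterations replaces the successive uniform bounds on residuals, trial points and search directions. Under the same assumptions, this inequality also shows that $O(\varepsilon^{-2})$ iterations suffice to reach a residual of norm at most $\varepsilon$.

**Keywords:** Nonlinear Monotone Equations; Conjugate Gradient Method; Projection Method; Global Convergence

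**MSC:** 65K05; 90C52; 90C56

## 1. Introduction

Derivative-free projection methods are widely used for the problem

$$J(x)=0,\qquad x\in\Lambda, \tag{1.1}$$

in which $\Lambda\subseteq\mathbb R^n$ is a nonempty closed convex set and $J:\mathbb R^n\to\mathbb R^n$ is monotone, that is,

$$(J(x)-J(y))^T(x-y)\ge 0\quad\text{for all }x,y\in\mathbb R^n.$$

These methods go back to Solodov and Svaiter [9], who used a line search to find a hyperplane separating the current point from the solutions. Many search directions have since been combined with this technique. For example, Liu and Feng [7] used a spectral Dai–Yuan direction, and Aji, Abubakar, Kiri and Ishaku [1] used a spectral direction of conjugate descent type. The main theorem of the latter paper, [1, Theorem 2.4], states that $\liminf_{k\to\infty}\|J(x_k)\|=0$ if $J$ is monotone and Lipschitz continuous and (1.1) has a solution.

Proofs of such theorems usually pass through an upper bound on the search direction $d_k$. Ou and Li [8] gave a unified analysis of projection methods, and the framework stated by Jin, Wang and Deng [5] requires $\|d_k\|\le C\|J(x_k)\|$. Hamiss, Alshahrani and Syed [4] verify this bound for one of their directions, while Kimiaei, Shabani and Breuß [6] enforce it by rescaling. The direction of [1] has no such safeguard. The proof in [1], which is the only earlier one we know for that method, bounds in turn the sequences $x_k$, $J(x_k)$, $z_k$ and $J(z_k)$, where $z_k$ is the trial point. It then shows that the trial steps $s_k=z_k-x_k$ tend to zero, and finally bounds $d_k$ inside an argument by contradiction.

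We show that only the first of these five bounds is needed. The line search estimates $\|d_k\|/\|J(x_k)\|^2$ from below, and the formula for $d_k$ estimates the same quotient from above. The direction can therefore be eliminated, which leaves

$$\frac{\text{const}}{\|s_k\|}\le\frac1{\|J(x_k)\|}+\frac{\|s_{k-1}\|}{c^2\|J(x_{k-1})\|^2},$$

where $c>0$ is a parameter of the method. As $s_k\to0$, the residuals cannot stay away from zero.

The individual tools are classical. The distance estimate (2.7) below is that of [9], with a relaxation factor as in [1]. Dividing a conjugate gradient recursion by a power of the gradient norm is familiar from smooth minimization; see Al-Baali [2] and, for a related normalization, Dai and Yuan [3]. Zhang, Zhou and Li [10] combine this device with a backtracking bound for a modified Fletcher–Reeves direction. Our contribution is to use it in place of the boundedness arguments of [1].

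Section 2 states the algorithm and contains the whole proof. Section 3 derives an iteration bound, which that proof does not use, and Section 4 concludes.

## 2. Algorithm and Convergence Analysis

**Definition 2.1.** For $x\in\mathbb R^n$, the projection $P_\Lambda(x)$ is the point of $\Lambda$ nearest to $x$.

We need only its standard property

$$\|P_\Lambda(x)-y\|\le\|x-y\|\qquad(x\in\mathbb R^n,\ y\in\Lambda). \tag{2.1}$$

Write $J_k=J(x_k)$ and $s_k=\alpha_kd_k$. The directions of [1] are $d_0=-J_0$ and, for $k\ge1$,

$$d_k=-\left(c-\frac{J_k^Ts_{k-1}}{J_{k-1}^Td_{k-1}}\right)J_k+\frac{\|J_k\|^2}{-J_{k-1}^Td_{k-1}}\,s_{k-1}. \tag{2.2}$$

**Algorithm 1** (the SCD method of [1]).

**Input:** $x_0\in\Lambda$, $\gamma\in(0,2)$, $\sigma,\beta\in(0,1)$, $\kappa\in(0,1]$, $c>0$ and $\mathit{Tol}\ge0$. Start with $k=0$.

**Step 1:** Stop if $\|J_k\|\le \mathit{Tol}$.

**Step 2:** Form $d_k$ as above.

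**Step 3:** Let $\alpha_k$ be the largest $t\in\{\kappa,\kappa\beta,\kappa\beta^2,\dots\}$ with

$$-J(x_k+td_k)^Td_k\ge\sigma t\|d_k\|^2. \tag{2.3}$$

**Step 4:** Put $z_k=x_k+s_k$, and stop if $z_k$ solves (1.1). Otherwise put

$$x_{k+1}=P_\Lambda\left[x_k-\gamma\,\frac{J(z_k)^T(x_k-z_k)}{\|J(z_k)\|^2}\,J(z_k)\right].$$

**Step 5:** Increase $k$ by one and return to Step 1.

Limit statements refer to runs that do not stop, so we allow $\mathit{Tol}=0$ as well as $\mathit{Tol}>0$. The assumptions are those of [1]:

$(Q_1)$ $J$ is monotone.

$(Q_2)$ $J$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

$(Q_3)$ There is $\bar x\in\Lambda$ with $J(\bar x)=0$.

Once Step 1 is passed we have $J_k\ne0$, and division of (2.2) by $\|J_k\|^2$ gives

$$\frac{d_k}{\|J_k\|^2}=-\frac{cJ_k}{\|J_k\|^2}+\frac{1}{-J_{k-1}^Td_{k-1}}\left[s_{k-1}-\frac{J_k^Ts_{k-1}}{\|J_k\|^2}J_k\right]. \tag{2.4}$$

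The bracket is the component of $s_{k-1}$ orthogonal to $J_k$. Hence its norm is at most $\|s_{k-1}\|$, and

$$-J_k^Td_k=c\|J_k\|^2,\qquad\|d_k\|\ge c\|J_k\|\qquad(k\ge1). \tag{2.5}$$

Since also $-J_0^Td_0=\|J_0\|^2$, the denominators in (2.2) never vanish. Lemma 2.3, whose proof is independent of Lemma 2.2, shows that Step 3 is finite. By (2.3),

$$J(z_k)^T(x_k-z_k)\ge\sigma\|s_k\|^2>0. \tag{2.6}$$

In particular $J(z_k)\ne0$, so Step 4 always produces $x_{k+1}$.

**Lemma 2.2.** *Under $(Q_1)$–$(Q_3)$, every infinite run of Algorithm 1 satisfies $s_k\to0$.*

*Proof.* Put $u_k=J(z_k)/\|J(z_k)\|$ and $\rho_k=u_k^T(x_k-z_k)>0$, so that $x_{k+1}=P_\Lambda[x_k-\gamma\rho_ku_k]$. Monotonicity gives $u_k^T(z_k-\bar x)\ge0$, that is, $u_k^T(x_k-\bar x)\ge\rho_k$. By (2.1),

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x-\gamma\rho_ku_k\|^2\le\|x_k-\bar x\|^2-\gamma(2-\gamma)\rho_k^2. \tag{2.7}$$

Thus $\rho_k\to0$ and $\|x_k-\bar x\|\le R:=\|x_0-\bar x\|$. By (2.6) and $(Q_2)$,

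$$\sigma\|s_k\|^2\le\rho_k\|J(z_k)-J(\bar x)\|\le\rho_kL\,(R+\|s_k\|).$$

So $\|s_k\|^2/(R+\|s_k\|)\to0$. As $t^2/(R+t)$ is positive and increasing for $t>0$, it follows that $s_k\to0$. ∎

**Lemma 2.3.** *Assume $(Q_2)$ and put $K=\max\{L+\sigma,\,1/(c\kappa)\}$. Then Step 3 is always finite, and at every iteration $k\ge2$ that passes Step 1,*

$$\frac{\beta}{K\|s_k\|}\le\frac{\|d_k\|}{c\|J_k\|^2}\le\frac1{\|J_k\|}+\frac{\|s_{k-1}\|}{c^2\|J_{k-1}\|^2}. \tag{2.8}$$

*Proof.* For $k\ge0$ put $t_k=-J_k^Td_k/(K\|d_k\|^2)>0$. Every $t\in(0,t_k]$ satisfies (2.3), because $(Q_2)$ gives

$$-J(x_k+td_k)^Td_k\ge(Kt_k-Lt)\|d_k\|^2\ge\sigma t\|d_k\|^2.$$

So Step 3 is finite. For $k\ge2$, (2.5) gives

$$t_k=\frac{c\|J_k\|^2}{K\|d_k\|^2}\le\frac1{cK}\le\kappa.$$

Therefore one of the numbers $\kappa\beta^i$ lies in $(\beta t_k,t_k]$, and $\alpha_k\ge\beta t_k$. This is the first inequality in (2.8). The second is the triangle inequality applied to (2.4), with $-J_{k-1}^Td_{k-1}=c\|J_{k-1}\|^2$. ∎

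**Theorem 2.4** ([1, Theorem 2.4]). *Under $(Q_1)$–$(Q_3)$, every infinite run of Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|J(x_k)\|=0.$$

*Proof.* Since $s_k\to0$, the left side of (2.8) tends to infinity. If $\liminf_k\|J_k\|$ were positive, the right side would be bounded. ∎

**Remark 2.5.** Monotonicity was used only once, to obtain $J(z_k)^T(z_k-\bar x)\ge0$. So Theorem 2.4 remains true if $(Q_1)$ is replaced by the condition that one solution $\bar x$ satisfies $J(z)^T(z-\bar x)\ge0$ for all $z\in\mathbb R^n$. The proof in [1] uses monotonicity a second time, at the pair $(x_k,z_k)$, to bound the trial points.

## 3. Application to Iteration Complexity

Inequality (2.8) also gives a quantitative result that is not in [1]. The same order of complexity is obtained in [6] for safeguarded directions.

**Theorem 3.1.** *Assume $(Q_1)$–$(Q_3)$. There is $\delta>0$, depending only on $L,\gamma,\sigma,\beta,\kappa$ and $c$, such that*

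$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\delta\|J_k\|^2 \tag{3.1}$$

*for every solution $\bar x$ and every iteration $k\ge2$ that passes Step 1. Consequently:*

*(i) if $\mathit{Tol}=\varepsilon>0$, Algorithm 1 stops at an index $k\le2+\|x_0-\bar x\|^2/(\delta\varepsilon^2)$;*

*(ii) in an infinite run, $\sum_k\|J_k\|^2<\infty$ and $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* By (2.6) and monotonicity, $\sigma\|s_k\|^2\le J_k^T(x_k-z_k)$, so $\|s_k\|\le\|J_k\|/\sigma$. Since $x_k\in\Lambda$, (2.1) gives $\|x_{k+1}-x_k\|\le\gamma\rho_k\le2\|s_k\|$. With $M=1+2L/\sigma$, assumption $(Q_2)$ then yields

$$\|J(z_k)\|\le M\|J_k\|,\qquad\|J_{k+1}\|\le M\|J_k\|.$$

Multiplying (2.8) by $K\|J_k\|/\beta$, we obtain

$$\frac{\|J_k\|}{\|s_k\|}\le\frac K\beta\left(1+\frac1{c^2}\,\frac{\|J_k\|}{\|J_{k-1}\|}\,\frac{\|s_{k-1}\|}{\|J_{k-1}\|}\right)\le N:=\frac K\beta\left(1+\frac M{c^2\sigma}\right).$$

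Hence $\rho_k\ge\sigma\|s_k\|^2/\|J(z_k)\|\ge\sigma\|J_k\|/(MN^2)$. Inequality (2.7), which holds at every completed iteration, now gives (3.1) with $\delta=\gamma(2-\gamma)\sigma^2/(M^2N^4)$.

Summing (3.1) proves (i) and the first part of (ii). In an infinite run, the bounded sequence $\{x_k\}\subset\Lambda$ has a cluster point $x^*$, which solves (1.1) because $J_k\to0$. By (2.7) with $\bar x=x^*$, the distances $\|x_k-x^*\|$ are nonincreasing, so they tend to zero. ∎

## 4. Conclusion

For a monotone Lipschitz mapping with a feasible zero, the convergence theorem of [1] follows from two facts: the trial steps tend to zero, and by (2.8) two consecutive short steps force a small residual. The proof keeps the classical distance and backtracking estimates, but the only sequence it has to bound uniformly is $\{x_k\}$. Under the same assumptions, (2.8) gives an $O(\varepsilon^{-2})$ iteration bound for the unmodified algorithm.
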